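# Computational phase transition of unsupervised multitask learning on Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ unlabeled two-class Gaussian mixture tasks in dimension $D$, each too noisy to be solved alone. The class centers share an unknown covariance matrix with an arbitrary bounded spectrum, so the correlations between tasks must be learned. With unlimited computation, $O(D)$ tasks make classification feasible. For efficient methods we find a sharp threshold at $T=\tau_cD^2$, where $\tau_c<1$ is given explicitly by a free Fisher information. Above it, a polynomial-time algorithm recovers the covariance and classifies every task better than chance. Below it, no polynomial of degree at most $D^{1/16}$ correlates with the center of any task, and we compute the best error with which such polynomials estimate the covariance.

## 1 INTRODUCTION

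An unlabeled mixture of two Gaussians in high dimension cannot be clustered when its signal is below the BBP threshold (Baik et al., 2005; Lelarge and Miolane, 2019). Nguyen and Couillet (2023) found by a cavity argument that several such tasks can become solvable when learned together. Their learner is given the matrix of task correlations. They justify this by estimating the matrix from labeled data, but their phase transition occurs only when there are no labels.

This paper asks how many unlabeled tasks are needed when their relations are unknown. We draw the class centers from a common Gaussian law whose covariance $\Sigma$ is hidden. The matrix $\Sigma$ is a shared representation: it says which directions tend to separate the classes. We do not assume that it is sparse or of low rank.

We consider the regime where a task is impossible alone but feasible given $\Sigma$. The learner then faces a circular problem, since solving a task requires the representation, and the representation is seen only through unsolved tasks.

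**Contributions and related works.**

First, we locate the computational phase transition, including its constant, for every limiting spectrum of $\Sigma$. It lies at $\tau_cD^2$ tasks, although $O(D)$ tasks are statistically sufficient. For a fixed number of correlated spiked matrices, sharp thresholds were proved by Li (2025), Du et al. (2026) and Yang et al. (2026), and the last work finds no computational gap for Gaussian priors. For many matrices sharing a subspace of bounded dimension, Agterberg (2026) identifies a gap up to constants. Rates for learning a shared subspace from labeled tasks are given by Tripuraneni et al. (2021) and Cai et al. (2026).

Second, we prove the lower bound by an induction on the degree. We use the low-degree estimation framework of Schramm and Wein (2022). Sharp bounds in this framework are known for rank-one signals with independent entries (Montanari and Wein, 2025; Sohn and Wein, 2025; Li, 2026; Fu et al., 2026), by expansions over graphs. Our hidden matrix has rank of order $D$ and dependent entries, and it enters the data through further latent variables. The induction avoids graph enumeration. It borrows the device of vanishing side information from the analysis of mutual information (see Barbier and Macris, 2019).

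Finally, we give an algorithm that reaches the threshold. Like the message-passing algorithm of Maillard et al. (2024) for quadratic networks, it alternates between forming a noisy copy of the hidden matrix and denoising its spectrum. The optimal denoiser and its error are known (Bun et al., 2016; Maillard et al., 2022), and Semerjian (2024) studied its polynomial approximations. The last step is a weighted PCA, as used for known covariance profiles by Behne and Reeves (2022) and Zhang and Mondelli (2024).

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|F\|^2=\mathbb E|F|^2$. For random arrays, $F=F'+O(\epsilon)$ means $\|F-F'\|\le C\epsilon$. Univariate polynomials are written in the variable $s$, and $\mu(g)=\int g\,d\mu$. The standard normal distribution function is $\Phi$.

## 2 MODEL

Task $t\in\{1,\dots,T\}$ has $N$ unlabeled points in $\mathbb R^D$, which are the rows of
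$$Y_t=\sqrt\lambda\,V_tU_t^\top+Z_t,\qquad U_t=D^{-1/2}O\Lambda^{1/2}\gamma_t .$$
The labels $V_t$ are uniform on $\{-1,1\}^N$. The entries of $Z_t$ and $\gamma_t$ are standard Gaussian, and $O$ is a Haar orthogonal matrix. All these variables are independent. Given $\Sigma=O\Lambda O^\top$, the centers $U_t$ are therefore i.i.d. $\mathcal N(0,\Sigma/D)$.

The matrix $\Lambda\succeq0$ is deterministic and diagonal, with bounded norm. Its spectral distribution $\mu_D$ converges to a law $\mu$ with mean $1$ and second moment $m_2>1$. The learner knows $\lambda$ and $\Lambda$, but not $O$. As $D\to\infty$,
$$N/D\to\alpha\in(0,\infty),\qquad T/D^2\to\tau\in[0,\infty).$$
We put $\theta=\alpha\lambda^2$ and assume
$$1/m_2<\theta<1 .$$
The value $\theta=1$ is the threshold of an isolated task, and $\theta=1/m_2$ is its threshold when $\Sigma$ is known.

Conditionally on the correlations $\langle U_t,U_{t'}\rangle$, the centers are uniform among all configurations with these correlations, and $|U_t|\to1$. This is the model of Nguyen and Couillet (2023), with many tasks and with the correlations withheld.

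For a unit vector $\hat U_t$ computed from the data, the classifier $\operatorname{sgn}\langle Y_{\rm new},\hat U_t\rangle$ has error $1-\Phi(\sqrt\lambda|\langle\hat U_t,U_t\rangle|)$, up to exchanging the two classes. Classification is *feasible* if the expectation of this error can be kept below a constant smaller than $1/2$, for every $t$ and all large $D$.

## 3 RESULTS

Two definitions are needed.

**Definition 3.1.** Let $\mathbf s$ have law $\mu$, and let $\mathbf w$ be a standard semicircular variable free from $\mathbf s$. For $x>0$, let $p_x$ be the density of $\sqrt x\,\mathbf s+\mathbf w$. Its *free Fisher information* and the *overlap function* of $\mu$ are
$$J(x)=\frac{4\pi^2}{3}\int p_x(y)^3\,dy,\qquad a(x)=m_2-\frac{1-J(x)}{x}.$$
The *critical ratio* is
$$\tau_c=\sup_{x>0}\varphi(x),\qquad \varphi(x)=x\Big(\frac1\theta-a(x)\Big).$$

**Definition 3.2.** $\mathrm{MMSE}_{\le k}$ is the minimum of $D^{-1}\|M-\Sigma\|^2$ over matrices $M$ whose entries are polynomials of degree at most $k$ in $Y=(Y_t)$.

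**Result.** *Let $K=\lfloor D^{1/16}\rfloor$.*

*i) Suppose $\tau<\tau_c$ and $D$ is large. For every task $t$ and all polynomials $F(Y)\in\mathbb R^D$, $f(Y)\in\mathbb R$ of degree at most $K$,*
$$\mathbb E\langle F,U_t\rangle^2\le D^{-2/5}\,\mathbb E|F|^2,\qquad \big(\mathbb E[fV_{t1}V_{t2}]\big)^2\le CD^{-2/5}\,\mathbb Ef^2 .$$

*ii) Suppose $0<\tau<\tau_c$. Let $x_-=\inf\{x:\varphi(x)\ge\tau\}$ and $x_+=\inf\{x:\varphi(x)>\tau\}$. Then*
$$m_2-a(x_+)\le\liminf_{D\to\infty}\mathrm{MMSE}_{\le K}\le\lim_{k\to\infty}\limsup_{D\to\infty}\mathrm{MMSE}_{\le k}\le m_2-a(x_-).$$

*iii) Suppose $\tau>\tau_c$. Then $\lim_{k}\limsup_{D}\mathrm{MMSE}_{\le k}=0$, and classification is feasible in polynomial time.*

*iv) There is a constant $C_0$ such that classification is feasible, by exhaustive search, whenever $T\ge C_0D$.*

*Remark 3.1.* The intervals $(x_-,x_+)$ belonging to different $\tau$ are disjoint. The two bounds in ii) therefore coincide for all but countably many $\tau$. Below the threshold the error exceeds $m_2-1/\theta$, so the transition is discontinuous.

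*Remark 3.2.* The equation $\varphi(x)=\tau$ is the fixed point system
$$\omega=a(x),\qquad x=\frac{\tau\theta}{1-\theta\omega}.$$
An estimate of $\Sigma$ with overlap $\omega$ raises the effective strength of each task from $\theta$ to $\theta\omega$. The tasks then yield a new observation of $\Sigma$ with signal-to-noise ratio $x$. The threshold is the point where this system ceases to have a solution with $\theta\omega<1$.

*Remark 3.3.* Parts i) and ii) are unconditional statements about polynomials. They are evidence of hardness for general algorithms but do not prove it, and the low-degree heuristic has counterexamples in other models (Mao, 2026).

The proofs use two variational formulas for $a(x)$, one for each side of the threshold. Consider finite sequences $h=(h_m)_{m\ge0}$, where $h_m$ is a polynomial in $m+1$ variables, and set
$$\|h\|_x^2=\sum_m x^m\int h_m^2\,d\mu^{\otimes(m+1)} .$$
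For univariate polynomials $\psi,\chi$, let
$$r(\psi,\chi)=\mu(\chi)\psi-\mu(\psi)\chi-(s\psi)\otimes\chi+\psi\otimes(s\chi).$$
Let $\mathcal R$ be the span of all $h\otimes r(\psi,\chi)\otimes h'$, where $h,h'$ are possibly empty tensor products of univariate polynomials. For a polynomial $g$ with divided differences $g^{[m]}(s_0,\dots,s_m)$, let
$$Q_x(g)=\sum_{m\ge0}x^{-m}\int (g^{[m]})^2\,d\mu^{\otimes(m+1)} .$$

**Lemma 3.1.** *The function $a$ is continuous and nondecreasing, $a(0+)=1$, and*
$$a(x)=\inf_{r\in\mathcal R}\|s-r\|_x^2=\sup_{g\ne0}\frac{\mu(sg)^2}{Q_x(g)}.\tag{1}$$

The proof is in Appendix A. Since $\theta<1$, the lemma gives $\tau_c>0$.

## 4 CONSEQUENCES

### 4.1 $D^2$ tasks always suffice

Let $v=m_2-1$ and $\beta=(m_2-1/\theta)/v\in(0,1)$. Affine functions $g$ in (1) give $a(x)\ge m_2-v/(1+vx)$. Maximizing over $x$,
$$\tau_c\le(1-\sqrt\beta)^2<1 .$$
Equality holds in the first inequality when $\mu$ is a semicircle law, because then $J(x)=1/(1+vx)$. As a check, $\tau_c\to0$ when $\theta$ approaches the BBP threshold.

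The constant $1$ cannot be lowered. By Biane (1997), each positive value $w$ of $\pi p_x$ satisfies $\int((u-\sqrt xs)^2+w^2)^{-1}d\mu(s)=1$ for some $u$. If $\mu$ has no atom, this forces $\sup p_x\to0$ and hence $J(x)\to0$ as $x\to\infty$. Since $\varphi(x)=1-J(x)-x(m_2-1/\theta)$, we get $\tau_c\to1$ as $\theta\downarrow1/m_2$, for every such $\mu$.

### 4.2 The computational value of labels

Suppose a positive fraction of each task were labeled. The signed means of the labeled points would then be i.i.d. Gaussian vectors given $\Sigma$, with covariance a known affine function of $\Sigma$. Their sample covariance would recover $\Sigma$ from $T\gg D$ tasks.

By iv), order $D$ tasks remain statistically sufficient without labels. By i), low-degree methods then need order $D$ times as many. This includes centers lying in a hidden subspace of dimension $\delta D$, for which $m_2=1/\delta$.

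### 4.3 The algorithm

Let $\partial_t$ be the $N\times D$ matrix of derivatives $\partial/\partial Y_{tij}$. The entries of the matrices $\mathsf Y_t=Y_t-\partial_t$ are commuting operators on polynomials. A monomial in them, applied to the constant $\mathbf 1$, gives the corresponding Hermite polynomial of the data. Put $\mathsf A_t=\frac\lambda D\mathsf Y_t^\top\mathsf Y_t$.

1. Start with $\mathsf B=I$ and $\omega=1$.
2. Choose an integer $L\ge0$ and form
$$x=\tau\theta\sum_{\ell=0}^L(\theta\omega)^\ell,\qquad \mathsf H=\frac1{xD}\sum_{t}\sum_{\ell=0}^L\mathsf A_t(\mathsf B\mathsf A_t)^\ell.\tag{2}$$
3. Choose $g$ nearly optimal in (1), scaled so that $\mu(sg)=Q_x(g)$. Replace $(\mathsf B,\omega)$ by $(g(\mathsf H),\mu(sg))$.
4. After a fixed number of repetitions of steps 2 and 3, output $\hat\Sigma=\mathsf B\mathbf 1$.
5. Classify task $t$ by a PCA weighted with the estimate $\hat\Sigma$ obtained from the other tasks (Section 6.3).

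The degree of $\hat\Sigma$ does not depend on $D$, so it can be evaluated in polynomial time.

A single pass with $L=0$ denoises the pooled sample covariance, and reaches $\theta\omega>1$ only if $a(\tau\theta)>1/\theta$. For the semicircle law with $v=1/4$ and $\theta=0.9$, this requires $\tau>3.55$, whereas $\tau_c\approx0.065$.

## 5 DEGREE REDUCTION ARGUMENT

Integration by parts expresses the correlation of a polynomial with the signal through correlations of its derivatives, which have lower degree. We use this to propagate one inequality from each degree to the next. The inequality has slack, so errors do not accumulate.

**Lemma 5.1.** *Let $z=(z_e)$ be independent standard Gaussian variables and $\mathsf c_e=z_e-\partial_e$. Let $F,F_e,W_b$ be polynomials of degree at most $d$ in $z$, with coefficients independent of $z$.*

*i) $\sum_e\|\partial_eF\|^2\le d\|F\|^2$ and $\|\sum_e\mathsf c_eF_e\|^2\le(d+1)\sum_e\|F_e\|^2$.*

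*ii) Let $z$ be an $n\times D$ matrix and $W_b\in\mathbb R^n$. Let $B_b$ be a bounded number of symmetric matrices of bounded norm, independent of $z$. Then, uniformly in $n$,*
$$\Big\|\sum_bB_b\mathsf c^\top W_b\Big\|^2=\sum_{b,b'}\mathbb E\big[\operatorname{Tr}(B_bB_{b'})\langle W_b,W_{b'}\rangle\big]+O\Big(d\sum_b\|W_b\|^2\Big).$$

*Proof.* The first bound follows from the Hermite expansion. For the others, expand the square using
$$\mathbb E[(\mathsf c_ef)(\mathsf c_{e'}f')]=\delta_{ee'}\mathbb E[ff']+\mathbb E[\partial_{e'}f\,\partial_ef'],$$
and control the derivative terms by Cauchy–Schwarz and the first bound. ∎

**Setting of the lower bound.** Fix $x$ with $\varphi(x)>\tau$. For any $A>a(x)$ close enough to $a(x)$, we can fix $\kappa\in(0,1)$ with
$$\theta A<\kappa^2,\qquad \tau\theta/(1-\kappa^2)<x .$$
By Lemma 3.1, fix $r_*\in\mathcal R$ with $\|s-r_*\|_x^2<A$. Let $q\ge2$ exceed the degree of every polynomial used to write $r_*$. Put $\rho=D^{-1/5}$. Here and in Section 6.1, constants and $o(1)$ terms are uniform in the task, in the degree $k\le K$, and in the polynomial of the data being considered.

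We would like to multiply a polynomial by $\Sigma$ and still have a function of the observations. To this end, give the learner the weak side information
$$\Theta_p=\Sigma^p+\Xi_p,\qquad 1\le p\le q,$$
where the $\Xi_p$ have independent standard Gaussian entries. For $\psi=\sum_{p\le q}\psi_ps^p$, define the symmetric matrix of operators
$$\widetilde\psi=\psi_0I+\sum_{p\ge1}\psi_p\operatorname{sym}(\Theta_p-\partial_{\Theta_p})=\psi(\Sigma)+\mathsf n_\psi ,$$
where $\operatorname{sym}M=(M+M^\top)/2$. The entries of $\mathsf n_\psi$ are combinations of the operators $\mathsf c_e$ associated with $\Xi$. All entries of the matrices $\widetilde\psi$ and $\partial_t$ commute.

Let $\mathcal P_k$ be the set of array-valued polynomials in $(Y,\Theta)$ with deterministic coefficients, total degree at most $K$, and degree at most $k$ in $Y$. Put $\mathcal P_{-1}=\{0\}$. Then $\partial_t\widetilde\psi$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Matrices act on the first index of an array. Norm bounds extend to arrays with further indices by summing squares.

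Lemma 5.1 i) gives
$$\|\operatorname{Tr}(\mathsf n_\psi M)\|\le C\sqrt K\|M\|,\qquad \sum_t\|\partial_t\mathsf n_\psi F\|^2\le CK^2\|F\|^2.\tag{3}$$
Let $(e_b)$ be the orthonormal polynomials of $\mu$ of degree at most $q$. The operator $\mathsf c_e$ is the adjoint of $\partial_e$, and its range is centered. So Lemma 5.1 ii), duality and (3) give, on $\mathcal P_K$,
$$\sum_{b,t}\|\partial_t\widetilde e_bF\|^2\le D\|F-\mathbb E_ZF\|^2+o(D)\|F\|^2,\tag{4}$$
$$\sum_t\|\partial_t\widetilde\psi F\|^2\le(\mu(\psi^2)+o(1))D\|F\|^2,\qquad \|\partial_t^\top W\|^2\le(1+o(1))N\|W\|^2.\tag{5}$$
If $\mu$ has finite support, an expansion in the $e_b$ may leave a remainder $\psi$ with $\mu(\psi^2)=0$. By (5) and Lemma 5.1 ii), such remainders contribute only to the $o(\cdot)$ terms below, and we omit them.

The inequality to be propagated is
$$\|\partial_t\widetilde sF\|^2\le AD\|F\|^2\quad\text{for all }t\text{ and all }\mathbb R^D\text{-valued }F\in\mathcal P_k.\tag{$\mathrm I_k$}$$
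It is trivial for $k=0$. Set
$$\Delta_t=\partial_t^\top\partial_t,\qquad \mathsf P_t=\frac\lambda D\Delta_t\widetilde s,\qquad \mathsf R_t=\sum_{\ell\ge0}\mathsf P_t^\ell .$$
The sum is finite on polynomials. By (5), $(\mathrm I_k)$ implies that $\mathsf P_t$ has norm at most $\kappa$ on $\mathcal P_k$.

In the rest of this section we fix a task and drop its index. The next lemma integrates by parts over its labels.

**Lemma 5.2.** *Let $W\in\mathbb R^N$ be a polynomial of degree $O(K)$ in the observations and in $U$, with coefficients depending on $\Sigma$. Let $\partial_i$ be row $i$ of $\partial$. Then*
$$\|V^\top W-\sqrt\lambda\,U^\top\partial^\top W\|\le C\sqrt K\|W\|+C\sqrt N\Big(\sum_i\|(U\cdot\partial_i)^2W_i\|^2\Big)^{1/2}.$$

*Proof.* Write $W_i=W_i'+V_iW_i''$, where $W_i'$ and $W_i''$ do not depend on $V_i$. The Fourier–Walsh expansion gives $\|\sum_iV_iW_i'\|^2\le CK\|W\|^2$.

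Put $w=\sqrt\lambda U$, and let $\phi(y)$ be the value of $W_i$ when row $i$ of the task is $Z_i+yw$. Then $W_i''=(\phi(1)-\phi(-1))/2$ and $(w\cdot\partial_i)W_i=\phi'(V_i)$. These differ by at most $\int_{-1}^1|\phi''|$.

For $|y|\le1$ and given $w$, the law of $Z_i+yw$ has density at most $2e^{|w|^2/2}$ with respect to that of $Z_i+V_iw$. Therefore
$$\|\phi''(y)\|^2\le2\,\mathbb E\big[e^{|w|^2/2}\phi''(V_i)^2\big]\le C\|\phi''(V_i)\|^2 .$$
For the last step, split on $\{|w|\le C_1\}$ with $C_1$ large. We have $\mathbb E[e^{|w|^2}\mathbb 1_{|w|>C_1}\mid O]\le e^{-cD}$. Given $O$, hypercontractivity in $(\gamma,V,Z,\Xi)$ bounds the $L^4$ norm of $\phi''(V_i)$ by $C^K$ times its $L^2$ norm, and $K=o(D)$. Summing over $i$ completes the proof. ∎

**Lemma 5.3.** *Assume $(\mathrm I_k)$, and let $y=\chi(\Sigma)U$ with $\deg\chi<q$. For $F,W\in\mathcal P_k$ with values in $\mathbb R^D$ and $\mathbb R^N$,*
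$$\|U^\top F\|\le\rho\|F\|,\qquad\|y^\top F\|\le C\rho\|F\|,\qquad\|V^\top W\|\le C\sqrt N\rho\|W\|.\tag{6}$$
*For $W\in\mathcal P_k$ with values in $\mathbb R^{N\times D}$,*
$$V^\top Wy=\frac{\sqrt\lambda}D\operatorname{Tr}\big((s\chi)(\Sigma)\,\mathsf R\,\partial^\top W\big)+O(KD^{-1/10}\|W\|).\tag{7}$$

*Proof.* For a list $\mathbf y$ of random vectors, let $\epsilon_k(\mathbf y)$ be the supremum of $\|G(\mathbf y)\|/\|G\|$ over nonzero multilinear forms $G$ with coefficients in $\mathcal P_k$. It is finite, and equals $1$ for the empty list. Put $\epsilon_{-1}=0$.

Let $G\in\mathcal P_k$ have $j\le K+4$ slots, and let $\mathbf y=(\psi_l(\Sigma)U)_{2\le l\le j}$. We claim that, for $\deg\psi<q$,
$$G(\psi(\Sigma)U,\mathbf y)=\frac1D\sum_{l=2}^jG^{(l)}+\frac\lambda D\big(\Delta\widetilde{s\psi}\,G\big)(U,\mathbf y)+O\Big(K\big[D^{-1/2}\epsilon_k(\mathbf y)+\epsilon_{k-1}(U,U,\mathbf y)\big]\|G\|\Big).\tag{8}$$
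Here $G^{(l)}$ contracts slots $1$ and $l$ with $(s\psi\psi_l)(\Sigma)$ and fills the other slots from $\mathbf y$. The claim follows in three steps.

- In the first slot, write $\gamma_e=\mathsf c_e+\partial_{\gamma_e}$. By Lemma 5.1 i), the $\mathsf c_e$ part is $O(\sqrt{K/D}\,\epsilon_k(\mathbf y)\|G\|)$. Derivatives falling on $\mathbf y$ give the terms $G^{(l)}/D$. Those falling on the data give $\frac{\sqrt\lambda}DV^\top\partial\,(s\psi)(\Sigma)\,G(\cdot,\mathbf y)$.
- Replace $(s\psi)(\Sigma)$ by $\widetilde{s\psi}$. By Lemma 5.1 i), this costs at most $CD^{-1}\sqrt{KN}\,\epsilon_k(\mathbf y)\|\nabla G\|$, and $\|\nabla G\|\le\sqrt K\|G\|$.
- Apply Lemma 5.2. The array $\partial\widetilde{s\psi}G$ lies in $\mathcal P_{k-1}$ and has norm at most $C\sqrt D\|G\|$ by (5). Its array of second derivatives has norm at most $CK\sqrt D\|G\|$. This gives the remaining errors in (8).

Let $U^j$ denote the list of $j$ copies of $U$. Let $E\ge1$ be the maximum of $\rho^{-j}\epsilon_{k'}(U^j)$ over $k'\le k$ and $0\le j\le K+4-k'$. Use (8) at degree $k'$, with $\psi$ and all $\psi_l$ equal to $1$. Cauchy–Schwarz gives $\|G^{(l)}\|\le C\sqrt D\,\epsilon_{k'}(U^{j-2})\|G\|$. Hence for $j\ge1$,
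$$\rho^{-j}\epsilon_{k'}(U^j)\le E\big(\kappa+CKD^{-1/2}\rho^{-2}+CK\rho\big)=E(\kappa+o(1)).$$
So the maximum is attained at $j=0$, and $E=1$.

Taking $\psi=\chi$ in (8) now gives $\epsilon_k(y)\le C\rho$ and $\epsilon_k(y,U,U)\le C\rho^3$. Together with Lemma 5.2, these bounds prove (6).

For a square matrix $M\in\mathcal P_k$, (8) reads
$$U^\top My=\tfrac1D\operatorname{Tr}\big((s\chi)(\Sigma)M\big)+U^\top(\mathsf PM)y+O(K\rho^3\|M\|).$$
Iterate this identity. The errors form a geometric series, so $U^\top My=\frac1D\operatorname{Tr}((s\chi)(\Sigma)\mathsf RM)+O(K\rho^3\|M\|)$. To obtain (7), apply Lemma 5.2 to $Wy$, take $M=\partial^\top W$, and use $\sqrt D\rho^3=D^{-1/10}$. ∎

As an illustration, (5) gives $(\mathrm I_K)$ for any $A>m_2$. Lemma 5.3 alone therefore rules out low-degree classification when $\theta m_2<1$, which for $\Sigma=I$ is the known BBP bound. The next section uses the randomness of $O$ to replace $m_2$ by $a(x)$.

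## 6 PROOFS

### 6.1 Lower bound

**Summing over tasks.** The triangle inequality bounds $\mathsf R_t$ by $(1-\kappa)^{-1}$. The sharp threshold requires the smaller constant $(1-\kappa^2)^{-1/2}$, which holds for a sum over many tasks.

**Lemma 6.1.** *Let $\mathsf P_1,\dots,\mathsf P_T$ be operators of norm at most $\kappa<1$ on a real Hilbert space, with $\sum_t\|\mathsf P_tF\|^2\le C\|F\|^2$. Then, for a constant $C'$ depending only on $C$ and $\kappa$,*
$$\Big\|\sum_t(I-\mathsf P_t)^{-1}F_t\Big\|^2\le\frac{(\sqrt T+C')^2}{1-\kappa^2}\sum_t\|F_t\|^2 .$$

*Proof.* Fix a unit vector $e$, and put $\eta_t=\|\mathsf P_te\|$ and $\zeta=(1-\kappa^2)^{-1/2}$. For any $F$, with $c=\langle F,e\rangle$,
$$\|\mathsf P_tF\|\le\kappa\sqrt{\|F\|^2-c^2}+\eta_t\|F\|,\qquad c+\zeta\kappa\sqrt{\|F\|^2-c^2}\le\zeta\|F\|.$$
Thus $\langle F,e\rangle\le\zeta(\|F\|-\|\mathsf P_tF\|)+\zeta\eta_t\|F\|$. Summing over $F=\mathsf P_t^\ell F_t$ gives
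$$\langle(I-\mathsf P_t)^{-1}F_t,e\rangle\le\zeta\Big(1+\frac{\eta_t}{1-\kappa}\Big)\|F_t\| .$$
Now sum over $t$, and use Cauchy–Schwarz and $\sum_t\eta_t^2\le C$. ∎

Assume $(\mathrm I_k)$ from now on, and define
$$\mathsf S=\sum_t\mathsf S_t,\qquad \mathsf S_t=\frac{\lambda}{D^2}\mathsf R_t\Delta_t .$$
Each $(\Delta_t\widetilde s)^\ell\Delta_t$ is a palindromic product of symmetric matrices with commuting entries, so $\mathsf S$ is symmetric. By (5), Lemma 6.1 applies on $\mathcal P_k$. If $\partial_tX\in\mathcal P_k$ for all $t$, then for any set $\mathcal T$ of tasks and large $D$,
$$\Big\|\sum_{t\in\mathcal T}\mathsf S_tX\Big\|^2\le\frac xD\sum_{t\in\mathcal T}\|\partial_tX\|^2,\qquad \|\mathsf S_tX\|\le CD^{-3/2}\|\partial_tX\|.\tag{9}$$
Here we used $\tau\theta/(1-\kappa^2)<x$. In particular, $\mathsf S\widetilde\psi$ maps $\mathcal P_{k+1}$ into $\mathcal P_k$ with bounded norm.

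**Integration by parts over $O$.** Define a linear map from tensors of polynomials to operators by
$$\mathsf w(\psi_0\otimes\cdots\otimes\psi_m)=\widetilde\psi_m\mathsf S\,\widetilde\psi_{m-1}\cdots\mathsf S\,\widetilde\psi_0 .$$

**Lemma 6.2.** *Let $r=r(\psi,\chi)$ with $\deg\psi,\deg\chi<q$. For square matrices $M\in\mathcal P_k$ and vectors $F\in\mathcal P_{k+1}$,*
$$\|\operatorname{Tr}(\mathsf w(r)M)\|^2=o(D)\|M\|^2,\qquad\sum_t\|\partial_t\mathsf w(r)F\|^2=o(D)\|F\|^2 .$$

*Proof.* Let $\Omega_{jl}=E_{jl}-E_{lj}$, where $E_{jl}$ are the matrix units. Let $\mathcal L_{jl}$ be the derivative along $O\mapsto e^{u\Omega_{jl}}O$, with $(\gamma,V,Z,\Xi)$ fixed.

We have $-\sum\Omega_{jl}^2=2(D-1)I$. Also, $-\sum\Omega_{jl}\otimes\Omega_{jl}$ is twice the swap operator minus a positive operator. It follows that $-\sum\mathcal L_{jl}^2\le2d(D+d)$ on polynomials of degree at most $d$ in $O$.

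In this proof, write $\psi,\chi$ also for $\psi(\Sigma),\chi(\Sigma)$. Put $X=\psi M\chi$ and $\phi=\sum_{j,l}\mathcal L_{jl}X_{jl}$. Both have degree $O(K)$ in $O$. By invariance of the Haar measure, $\|\phi\|^2=-\sum\mathbb E[X_{jl}\mathcal L_{jl}\phi]$, and therefore
$$\|\phi\|\le C\sqrt{KD}\,\|M\|.\tag{10}$$
We now compute the three contributions to $\phi$.

*Derivatives of $\psi$ and $\chi$.* Use $\mathcal L_{jl}\psi=[\Omega_{jl},\psi]$ and $\sum_{j,l}(P\Omega_{jl}P')_{jl}=\operatorname{Tr}P\operatorname{Tr}P'-\operatorname{Tr}(P^\top P')$. These terms add up exactly to
$$D\big[\mu_D(\chi)\operatorname{Tr}(\psi M)-\mu_D(\psi)\operatorname{Tr}(\chi M)\big].$$

*Derivatives through $\Theta$.* Since $\sum_{j,l}|[\Omega_{jl},\Sigma^p]|^2\le CD^2$, Cauchy–Schwarz and Lemma 5.1 i) bound these terms by $CD\sqrt K\|M\|$.

*Derivatives through $Y$.* Since $\mathcal L_{jl}U_t=\Omega_{jl}U_t$, these terms equal
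$$\sqrt\lambda\sum_t\big[V_t^\top(\partial_t\psi M)\chi U_t-V_t^\top(\partial_t\chi M^\top)\psi U_t\big].$$
Replace $\partial_t\psi$ by $\partial_t\widetilde\psi$, and $\partial_t\chi$ by $\partial_t\widetilde\chi$. By Lemma 5.1 i) and (6), the error is at most
$$C\sqrt{KN}\rho\sum_t\|\nabla_{Y_t}M\|\le CKD^{13/10}\|M\|.$$
Next apply (7). By (5) and $T\le CD^2$, we have $\sum_t\|\partial_t\widetilde\psi M\|\le CD^{3/2}\|M\|$. The contribution is thus
$$D\operatorname{Tr}\big((s\chi)(\Sigma)\mathsf S\widetilde\psi M\big)-D\operatorname{Tr}\big((s\psi)(\Sigma)\mathsf S\widetilde\chi M^\top\big)+O(KD^{7/5}\|M\|).$$

By (3), the remaining functions of $\Sigma$ inside traces can be replaced by their tilde versions, at a cost $CD\sqrt K\|M\|$. Symmetry and commutativity give
$$\operatorname{Tr}(\widetilde{s\psi}\,\mathsf S\widetilde\chi M^\top)=\operatorname{Tr}(\widetilde\chi\,\mathsf S\,\widetilde{s\psi}M).$$
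Let $r_D$ be $r$ with $\mu_D$ in place of $\mu$. Comparing the three contributions with (10), we obtain
$$\|\operatorname{Tr}(\mathsf w(r_D)M)\|\le CKD^{2/5}\|M\|.$$

For $F\in\mathcal P_{k+1}$, define $M^{ti}\in\mathcal P_k$ by $M^{ti}_{lj}=\partial F_l/\partial Y_{tij}$. By commutativity, $(\partial_t\mathsf w(r_D)F)_i=\operatorname{Tr}(\mathsf w(r_D)M^{ti})$. Since $\sum_{t,i}\|M^{ti}\|^2\le K\|F\|^2$,
$$\sum_t\|\partial_t\mathsf w(r_D)F\|^2\le CK^3D^{4/5}\|F\|^2=o(D)\|F\|^2 .$$
Finally, $r-r_D$ is a combination of $\psi$ and $\chi$ with $o(1)$ coefficients. It is negligible in both bounds by (3) and (5). ∎

**Closing the induction.** Fix $t$ and $F\in\mathcal P_{k+1}$. Apply (9) to the tasks other than $t$, and bound $\mathsf S_t$ separately. With (4), this gives
$$\sum_b\Big(\frac1D\|\partial_t\widetilde e_bF\|^2+\frac1x\|\mathsf S\widetilde e_bF\|^2\Big)\le(1+o(1))\|F\|^2.\tag{11}$$
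Apply (11) again to each $\mathsf S\widetilde e_bF$, and repeat. For any fixed $m_0$,
$$\sum_{m\le m_0}x^{-m}\sum_{b_0,\dots,b_m}\|\partial_t\mathsf w(e_{b_0}\otimes\cdots\otimes e_{b_m})F\|^2\le(1+o(1))D\|F\|^2 .$$
Expanding $s-r_*$ in these tensors and using Cauchy–Schwarz,
$$\|\partial_t\mathsf w(s-r_*)F\|\le(\|s-r_*\|_x+o(1))\sqrt D\|F\|.\tag{12}$$

Each generator of $\mathcal R$ occurring in $r_*$ is mapped to $\mathsf w(h')\mathsf S\,\mathsf w(r)\,\mathsf S\mathsf w(h)$, where the factors belonging to an empty $h$ or $h'$ are omitted. The vector $F'=\mathsf S\mathsf w(h)F$ has norm $O(\|F\|)$. Lemma 6.2 and (9) give
$$\|\partial_t\mathsf w(r)F'\|=o(\sqrt D)\|F\|,\qquad \|\mathsf S\mathsf w(r)F'\|=o(1)\|F\| .$$
Since $\partial_t\mathsf w(h')$ has norm $O(\sqrt D)$, we get $\|\partial_t\mathsf w(r_*)F\|=o(\sqrt D)\|F\|$.

Add this to (12), and recall that $\mathsf w(s)=\widetilde s$ and $\|s-r_*\|_x^2<A$. This proves $(\mathrm I_{k+1})$ for all $D$ larger than a constant that does not depend on $k$. Hence $(\mathrm I_K)$ holds.

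**Proof of i).** The first assertion is contained in (6). For the second, set $W_1=0$. For $i\ge2$, let $W_i$ be $f$ evaluated after exchanging rows $2$ and $i$ of $Y_t$. By exchangeability and (6),
$$(N-1)\,|\mathbb E[fV_{t1}V_{t2}]|=|\mathbb E[V_{t1}V_t^\top W]|\le CN\rho\|f\| .$$

**Proof of the lower bound in ii).** Let $M\in\mathcal P_K$ be a square matrix. We repeat the closing argument with the leftmost $\partial_t$ replaced by $\mathbb E\operatorname{Tr}$.

The range of $\mathsf n_\psi$ is centered, and $\operatorname{Tr}(e_b(\Sigma)e_{b'}(\Sigma))=D\delta_{bb'}+o(D)$. Therefore
$$\sum_b\big(\mathbb E\operatorname{Tr}(\widetilde e_bM)\big)^2\le(1+o(1))D\|\mathbb E_ZM\|^2 .$$
Together with (4) and (9), this gives the analogue of (11). Lemma 6.2 again makes the generators of $\mathcal R$ negligible, its first bound being used when $h'$ is empty.

We obtain $\mathbb E\operatorname{Tr}(\Sigma M)\le\sqrt{AD}\|M\|$, and so $D^{-1}\|M-\Sigma\|^2\ge m_2-A-o(1)$. Let $A\downarrow a(x)$, and then let $x\to x_+$ along points where $\varphi(x)>\tau$. ∎

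### 6.2 Estimation of the covariance

Let $\tau>0$. We condition on $(\Sigma,U,V)$, within the event where
$$\Big\|\frac DT\sum_tU_tU_t^\top-\Sigma\Big\|_{\rm op}=o(1),\qquad\max_t|U_t^\top g(\Sigma)U_t-\mu(sg)|=o(1)$$
for $g=1$ and the finitely many polynomials $g$ used by the algorithm. By Gaussian covariance concentration and the Hanson–Wright inequality, the complement has probability $O(e^{-D^c})$. It contributes $o(1)$ to the error, since our estimators have polynomially bounded moments.

Write $\mathsf Y_t=X_t+\mathsf c_t$, with *signal* $X_t=\sqrt\lambda V_tU_t^\top$ and *noise* $\mathsf c_t=Z_t-\partial_t$. For a matrix of operators, $\mathsf E=O(\epsilon)$ means that $\|\mathsf EF\|\le C_d\epsilon\|F\|$ for all polynomials $F$ in $Z$ of any fixed degree $d$. We use $o(1)$ in the same way. Bounds are uniform in $t$ and over the event above. By Lemma 5.1, $X_t$, $\mathsf c_t$ and their transposes are $O(\sqrt D)$.

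Let $\mathsf B$ be a symmetric matrix of bounded-degree polynomials in the entries of the $\mathsf Y_t$. We say that $\mathsf B$ *has overlap* $\omega$ if $\mathsf B=O(1)$ and, for every $t$:

- (a) $U_t^\top\mathsf BU_t=\omega+o(1)$;
- (b) $\|\mathsf B\mathsf c_t^\top W\|^2\le(\omega+o(1))D\|W\|^2$ for $W$ of any fixed degree;
- (c) $\mathsf B=\mathsf B^{(t)}+o(1)$, where $\mathsf B^{(t)}$ is a bounded-degree polynomial in $(\mathsf c_{t'})_{t'\ne t}$.

The identity has overlap $1$.

**Lemma 6.3.** *Let $\mathsf B$ have overlap $\omega$, and define $x$ and $\mathsf H$ by (2). If $\mu(sg)=Q_x(g)=\omega'$, then $g(\mathsf H)$ has overlap $\omega'$, and*
$$D^{-1}\|g(\mathsf H)\mathbf 1-\Sigma\|^2\le m_2-\omega'+o(1).$$

*Proof.* Expand each displayed $\mathsf Y_t$ of (2) into signal and noise, leaving $\mathsf B$ intact. Each of the finitely many patterns gives a multiple of $D^{-1}\sum_t\mathsf E_t$. Here $\mathsf E_t$ is a product of the $O(1)$ factors $\mathsf B$, $D^{-1/2}X_t$, $D^{-1/2}\mathsf c_t$ and their transposes. Lemma 5.1 ii) and $\|\sum_tU_tU_t^\top\|_{\rm op}\le CD$ give
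$$\Big\|\sum_t\mathsf c_t^\top W_t\Big\|^2\le CD\sum_t\|W_t\|^2,\quad\Big\|\sum_tU_tf_t\Big\|^2\le CD\sum_t\|f_t\|^2,\quad\sum_t\|U_t^\top F\|^2\le CD\|F\|^2.\tag{13}$$

*Mixed patterns.* Let $\mathsf E$ be a product of such factors, so that $\mathsf E^\top=O(1)$, and let $y$ be a bounded vector. By commutativity,
$$y^\top\mathsf E\,\mathsf c_tF=\sum_{i,j}\mathsf c_{tij}(\mathsf E^\top y)_iF_j.\tag{14}$$
This has norm $O(\|F\|)$ by Lemma 5.1 i), and the same holds with $\mathsf c_t^\top$. A signal factor has rank one. So any product in which a signal factor stands to the left of a noise factor is $O(D^{-1/2})$. There are three cases.

- The pattern starts with noise. Write $\mathsf E_tF=D^{-1/2}\mathsf c_t^\top W_t$. The rest of the product either is $O(D^{-1/2})$ or ends with $U_t^\top$. In both cases $\sum_t\|W_t\|^2\le CD\|F\|^2$, and we use (13).
- The pattern starts and ends with signal. Then $\mathsf E_tF=U_tf_t$ with $\|f_t\|\le CD^{-1/2}\|U_t^\top F\|$, and we use (13).
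- The pattern starts with signal and ends with noise. Rewrite each term by (14), and apply Lemma 5.1 i) to the sum over $t,i,j$. This gives $\|\sum_t\mathsf E_tF\|^2\le C(T/D)\|F\|^2$.

In each case $D^{-1}\sum_t\mathsf E_t=O(D^{-1/2})$.

*Pure patterns.* By (a), (13) and the choice of $x$, the patterns with only signal add up to $\Sigma+o(1)$. Those with only noise add up to
$$\mathsf N=D^{-1/2}\sum_t\mathsf c_t^\top\mathsf M_t,\qquad\mathsf M_t=\frac{\lambda}{xD^{3/2}}\,\mathsf c_t\sum_{\ell=0}^L\mathsf G_t^\ell,\qquad\mathsf G_t=\frac\lambda D\mathsf B\mathsf c_t^\top\mathsf c_t .$$
By (b), $\|\mathsf G_tF\|^2\le(\theta\omega+o(1))\|F\|^2$.

Replace $\mathsf B$ by $\mathsf B^{(t)}$ and $F$ by $\mathbb E_{Z_t}F$. The vectors $\mathsf G_t^\ell F$ then have distinct Hermite degrees $2\ell$ in $Z_t$, so they are orthogonal. These replacements are negligible on average over $t$, by (c) and because $\sum_t\|F-\mathbb E_{Z_t}F\|^2\le d\|F\|^2$. Therefore
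$$\sum_t\|\mathsf M_tF\|^2\le\frac{\lambda^2NT}{x^2D^3}\Big(\sum_{\ell\le L}(\theta\omega)^\ell+o(1)\Big)\|F\|^2=\Big(\frac1x+o(1)\Big)\|F\|^2.\tag{15}$$
Thus $\mathsf N=O(1)$, and $g(\mathsf H)=g(\Sigma+\mathsf N)+o(1)=O(1)$. The matrix $g(\mathsf H)$ is symmetric because the products in (2) are palindromic.

*Properties (a) and (c).* Lemma 5.1 i) and (15) give $y^\top\mathsf N=O(D^{-1/2})$ for bounded $y$. Hence $U_t^\top g(\mathsf H)U_t=U_t^\top g(\Sigma)U_t+o(1)$, which is (a). For (c), delete term $t$ of $\mathsf N$ and replace $\mathsf B$ by $\mathsf B^{(t)}$ in the other terms. By (13), this changes $\mathsf N$ by $o(1)$.

*Property (b) and the error.* For any polynomial $g$, expand $g^{[1]}(s,s')=\sum_be_b(s)g_b(s')$ in the orthonormal polynomials of $\mu$. Then
$$g(\Sigma+\mathsf N)=g(\Sigma)+\sum_be_b(\Sigma)\,\mathsf N\,g_b(\Sigma+\mathsf N),\qquad Q_x(g)=\mu(g^2)+\frac1x\sum_bQ_x(g_b).$$
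For $F_0=D^{-1/2}\mathsf c_t^\top W$, the first identity becomes
$$g(\Sigma+\mathsf N)F_0=D^{-1/2}\sum_{b,t'}e_b(\Sigma)\,\mathsf c_{t'}^\top\big[\delta_{tt'}\mu(ge_b)W+\mathsf M_{t'}g_b(\Sigma+\mathsf N)F_0\big].$$
Since $\mathsf M_t=O(1/D)$, Lemma 5.1 ii) and (15) bound its squared norm by
$$\mu(g^2)\|W\|^2+\frac1x\sum_b\|g_b(\Sigma+\mathsf N)F_0\|^2+o(1)\|W\|^2 .$$
By induction on $\deg g$, this is at most $(Q_x(g)+o(1))\|W\|^2$, which proves (b).

Finally, $g(\Sigma+\mathsf N)\mathbf 1$ has mean $g(\Sigma)$, because the range of $\mathsf N$ is centered. The same induction bounds its squared norm by $(Q_x(g)+o(1))D$. The normalized error is thus at most $m_2-2\mu(sg)+Q_x(g)+o(1)$. ∎

**Proof of the upper bounds in ii) and iii).** Let $x^*>0$ be the supremum of the values of $x$ that the algorithm can reach in finitely many steps. By Lemmas 6.3 and 3.1, each reached $x$ yields overlaps arbitrarily close to $a(x)$. It also yields error bounds arbitrarily close to $m_2-a(x)$.

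If $x^*$ is finite, continuity of $a$ and (2) give $x^*\ge\tau\theta\sum_{\ell\ge0}(\theta a(x^*))^\ell$. Hence $\varphi(x^*)\ge\tau$. For $\tau<\tau_c$ we conclude that $x^*\ge x_-$. For $\tau>\tau_c$ we conclude that $x^*=\infty$, and $m_2-a(x)\le1/x$ tends to zero. ∎

### 6.3 Classification

We use the following known facts. Let $\Gamma$ be deterministic, with spectrum in a fixed compact subset of $(0,\infty)$. Put
$$S=N^{-1}\Gamma^{1/2}Z_t^\top Z_t\Gamma^{1/2},\qquad z(m)=m^{-1}+N^{-1}\operatorname{Tr}\Gamma(I-m\Gamma)^{-1}.$$
Suppose that $m_0\|\Gamma\|_{\rm op}\le1-c$ and that $z'\le-c$ on $(0,m_0]$. Fix $0<m<m_0$. Then $\|S\|_{\rm op}<z(m)$ with probability tending to one (Silverstein and Choi, 1995; Bai and Silverstein, 1998). Moreover, for bounded $y$ independent of $S$,
$$y^\top(z(m)-S)^{-1}y=z(m)^{-1}y^\top(I-m\Gamma)^{-1}y+o(1)\tag{16}$$
in probability (see Knowles and Yin, 2017).

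Since $\theta m_2>1$, there is $b>0$ with $\lambda bm_2>1$ and $b^2m_2<\alpha$. For small $\delta>0$ and large $D$, the matrix $B_*=b\Sigma+\delta I$ satisfies $\lambda\operatorname{Tr}(B_*\Sigma)/D\ge1+3\delta$. It also lies in the convex set
$$\mathcal B=\{B:\ \delta I\preceq B\preceq\delta^{-1}I,\ \operatorname{Tr}B^2\le(1-\delta)N\}.$$

For $B\in\mathcal B$, take $\Gamma=B(I+B)^{-1}$, so that $z(1)=1+\operatorname{Tr}B/N$. The function $m^2z'(m)$ is increasing, and equals $\operatorname{Tr}B^2/N-1\le-\delta$ at $m=1$. The facts above therefore hold with some $m_0>1$, uniformly on $\mathcal B$. With Gaussian concentration, they give $c>0$ such that
$$\|Z_t\Gamma^{1/2}\|_{\rm op}^2\le N(z(1)-c)\tag{17}$$
with probability at least $1-e^{-cD}$.

Say that $B$ *passes* task $t$ if $\|Y_t\Gamma^{1/2}\|_{\rm op}^2>Nz(1)$. Let $\phi$ be the top right singular vector of $Y_t\Gamma^{1/2}$, and put $\hat U_t=\Gamma^{1/2}\phi/|\Gamma^{1/2}\phi|$. If $B$ passes and (17) holds, then the triangle inequality and $\Gamma\preceq I$ give
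$$\sqrt\lambda\,|\langle\hat U_t,U_t\rangle|\ge\sqrt{z(1)}-\sqrt{z(1)-c}\ge c'>0.\tag{18}$$

Call $B\in\mathcal B$ *good* if $\lambda\operatorname{Tr}(B\Sigma)/D\ge1+2\delta$. A good $B$ that is independent of task $t$ given $O$ passes it with probability $1-o(1)$. To see this, rotate the rows of $Y_t$ so that $V_t$ points along the first axis. Then $N^{-1}\Gamma^{1/2}Y_t^\top Y_t\Gamma^{1/2}=S+yy^\top$, where $S$ is built from the other $N-1$ rows and $y=\Gamma^{1/2}(\sqrt\lambda U_t+N^{-1/2}Z_{t1})$. By (16),
$$y^\top(z(1)-S)^{-1}y=\frac{\lambda\operatorname{Tr}(B\Sigma)/D+\operatorname{Tr}B/N}{1+\operatorname{Tr}B/N}+o(1)>1 .$$
So $S+yy^\top$ has an eigenvalue above $z(1)$.

**End of the proof of iii).** Compute $\hat\Sigma$ from the tasks other than $t$, with a small enough fixed error. Let $B$ be the Frobenius projection of $b\hat\Sigma+\delta I$ onto $\mathcal B$, which can be computed from an eigendecomposition. Then $|B-B_*|\le b|\hat\Sigma-\Sigma|$. By Markov's inequality, $B$ is good with probability at least $1/2$. So (18) holds with probability at least $1/2-o(1)$, and classification is feasible. ∎

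**Proof of iv).** Take a $\delta/(2\lambda)$-net of $\mathcal B$ in spectral norm, of size at most $e^{CD^2}$. The element nearest to $B_*$ is good, so with high probability it passes at least half of the tasks. Select the first element of the net that passes at least half of the tasks, or an arbitrary element if none does.

The probability that some element of the net violates (17) on at least $T/4$ tasks is at most $e^{CD^2}2^Te^{-cDT/4}$. This tends to zero when $T\ge C_0D$ with $C_0$ large. With high probability, (18) then holds for at least $T/4$ tasks. By exchangeability, it holds for each task with probability at least $1/4-o(1)$. ∎

## 7 CONCLUSION

When the relations between unlabeled tasks are unknown, $O(D)$ tasks contain enough information to classify. Low-degree methods need $\tau_cD^2$ tasks, and a polynomial-time algorithm succeeds beyond that point. The constant is determined by the spectrum of the shared covariance, through a free Fisher information.

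Three questions remain. The degree exponent $1/16$ is not optimized. Above the threshold we proved recovery of $\Sigma$ and feasibility, but not that the final classifier attains the Bayes risk. The exact statistical threshold on the scale $T\asymp D$ is also not determined here.

## A The overlap function

We prove Lemma 3.1. Write $\operatorname{tr}$ for the trace on the algebra generated by $\mathbf s$ and $\mathbf w$, and put $\mathbf y=\sqrt x\,\mathbf s+\mathbf w$.

The $L^2$ space of this algebra is the Fock space $\mathcal F=\bigoplus_{m\ge0}L^2(\mu^{\otimes(m+1)})$ (see Shlyakhtenko, 1999). Left multiplication by $\mathbf s$ multiplies by the first variable. Left multiplication by $\mathbf w$ is $\ell+\ell^*$, where $\ell f=1\otimes f$. The adjoint $\ell^*$ integrates out the first variable and vanishes on level $0$. Right multiplications act in the same way on the last variable. Let $\mathsf L$ and $\mathsf L'$ be left and right multiplication by $\mathbf y$.

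### A.1 Four nested subspaces

For a polynomial $g$, put $f_g=(x^{-m/2}g^{[m]})_m$. Consider the following closed subspaces of $\mathcal F$:

- $\mathcal K_0$, the closure of the polynomials in $\mathbf y$;
- $\mathcal K_1$, the closure of $\{f_g\}$;
- $\mathcal K_2$, the set of $f$ such that, almost everywhere and for all $l<m$,
$$\sqrt x\,(s_l-s_{l+1})f_m(\dots,s_l,s_{l+1},\dots)=f_{m-1}(\dots,s_l,\dots)-f_{m-1}(\dots,s_{l+1},\dots);\tag{19}$$
- $\mathcal K_3=\ker(\mathsf L-\mathsf L')$.

Let $P_i$ be the orthogonal projection onto $\mathcal K_i$. The supremum in (1) equals $\|P_1\mathbf s\|^2$. After the rescaling $h_m\mapsto x^{m/2}h_m$, the orthogonal complement of $\mathcal R$ is $\mathcal K_2$. So the infimum in (1) equals $\|P_2\mathbf s\|^2$.

We have $\mathcal K_0\subset\mathcal K_1$. Indeed $f_1=1$, and the Leibniz rule for divided differences gives
$$\mathsf Lf_g=\sqrt x\,f_{sg}+x^{-1/2}f_{g^\flat},\qquad g^\flat=\int g^{[1]}(\cdot,s')\,d\mu(s').$$
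The inclusion $\mathcal K_1\subset\mathcal K_2$ is the recursion that defines divided differences.

To see that $\mathcal K_2\subset\mathcal K_3$, take $f\in\mathcal K_2$. By (19), $f_m$ is invariant under exchanging $s_l$ and $s_{l+1}$ where they differ, and trivially so where they are equal. Hence $f_m$ is symmetric, and (19) also holds for the pair $(s_0,s_m)$. In $(\mathsf L-\mathsf L')f$, the two integration terms cancel by symmetry. The remaining terms cancel by (19).

### A.2 The projections coincide

The law $\nu$ of $\mathbf y$ has a bounded, compactly supported density (Biane, 1997). Therefore the functions
$$\xi_\epsilon(y)=2\int\frac{y-y'}{(y-y')^2+\epsilon^2}\,d\nu(y')$$
converge in $L^2(\nu)$ to a function $\xi$. It satisfies $\int\xi^2d\nu=J(x)$ (Voiculescu, 1998; Mingo and Speicher, 2017, Chapter 8).

We use the Schwinger–Dyson equation for $\mathbf w$. For a word $M$ in the letters $\mathbf y,\mathbf w$, it states that $\operatorname{tr}(M\mathbf w)=\sum\operatorname{tr}M_1\operatorname{tr}M_2$. The sum is over the ways of deleting one letter of $M$, leaving $M_1$ on its left and $M_2$ on its right. For a polynomial $g$ it gives
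$$\operatorname{tr}(g(\mathbf y)\mathbf w)=\iint g^{[1]}\,d\nu\,d\nu=\int g\,\xi\,d\nu .$$
Hence $P_0\mathbf w=\xi(\mathbf y)$ and $\|P_0\mathbf w\|^2=J(x)$.

Let $\varpi$ be the joint spectral measure of the commuting pair $(\mathsf L,\mathsf L')$ at the vector $\mathbf w$. Apply the same equation to $g_1(\mathbf y)\mathbf wg_2(\mathbf y)$. For $h(y,y')=g_1(y)g_2(y')$ we obtain
$$\int h\,d\varpi=\iint\Big[h(y,y')+\xi(y')\frac{h(y,y')-h(y',y')}{y-y'}+\xi(y)\frac{h(y,y)-h(y,y')}{y-y'}\Big]d\nu(y)\,d\nu(y').$$
By linearity and approximation, this holds for every $C^1$ function $h$.

Take $h=\epsilon^2/(\epsilon^2+(y-y')^2)$ and let $\epsilon\to0$. The left side tends to the mass of the diagonal, which is $\|P_3\mathbf w\|^2$. The right side equals $\iint h\,d\nu\,d\nu+\int\xi\,\xi_\epsilon\,d\nu$, which tends to $J(x)$.

Thus all four projections of $\mathbf w$ coincide. Since $\sqrt x\,\mathbf s=\mathbf y-\mathbf w$ and $\mathbf y\in\mathcal K_0$, we get $x\|\mathbf s-P_i\mathbf s\|^2=1-J(x)$ for each $i$. This proves (1).

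By (1), $a$ is both an infimum and a supremum of continuous nondecreasing functions of $x$. It is therefore continuous and nondecreasing. The choices $g=1$ and $r=r(s,1)$ give $1\le a(x)\le1+Cx$, so $a(0+)=1$. ∎
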